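# Safe Dynamics Learning Without a Margin: The Time Cost of a Joint Chance Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that learns its dynamics under a joint chance constraint usually waits until some plan is safe for every model in a confidence set. The wait grows as the safety margin $\gamma$ shrinks, and it can be infinite at $\gamma=0$. We determine how much of this wait is necessary. We consider dynamics that are linear in unknown parameters, with bounded i.i.d. disturbances of unknown law. We assume a known scheme that, given exact measurements, would complete the task after $D$ safe and sufficiently exciting exploration phases, for all parameters near the true one. Noisy measurements then suffice to reach the goal with failure probability $\delta$ in $O(\delta^{-D})$ steps. This needs no margin, no continuity of the dynamics and no noise density. Conversely, we construct a scalar system with $D$ parameters and zero margin, satisfying the assumptions of the SEELS framework of Lew et al., on which every policy needs $\frac14(cD/\delta)^D$ steps. With margin $\gamma$ and the other problem parameters fixed, the worst-case time is $\min\{\gamma^{-2},\delta^{-D}\}$ up to logarithms. These bounds count time steps, not computation.

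## I. Introduction

Consider a robot that carries an unfamiliar payload through a series of narrow passages. It must learn part of its dynamics before entering the first passage. Other parts can be measured only beyond it. Collecting those measurements may require many crossings, and all the crossings draw on one failure budget.

Lew, Sharma, Harrison, Bylard and Pavone [1] study such tasks. Their algorithm, SEELS, makes exploratory round trips until a trajectory to the goal is safe for all parameters in a confidence ellipsoid. Their completion guarantee is conditional on this eventually happening. They suggest that feasibility with perfect information and continued excitation should suffice, and they leave bounds on the completion time open.

The difficult case is the one in which the true disturbance tube only just fits. No positive confidence width can then be accommodated, although the task is feasible with perfect information. We show that such tasks can still be completed in bounded time, and we find the exact worst-case exponent.

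**Contributions:**

- *Estimation:* We give a rank-based estimator for adaptively collected data with bounded i.i.d. noise of unknown law. After $m$ exciting trips, its error pushes a new disturbance outside the disturbance bounds with probability $O(1/m)$, even at unvisited states (Theorem 1).
- *Completion without a margin:* Any $D$-phase scheme for exact measurements that satisfies Assumption 2 can be executed with noisy measurements in $O(\delta^{-D})$ steps (Theorem 2).
- *Lower bounds:* The exponent $D$ cannot be improved by any policy, including optimal dual control, and the time can be superexponential in the number of parameters (Theorem 3). For a family of noise laws we determine the joint dependence on $\gamma$ and $\delta$ up to logarithms (Theorem 4). The i.i.d. assumption cannot be relaxed to martingale noise (Proposition 1).

**Organization:** Section II reviews earlier work and Section III states the problem. Sections IV and V give the estimator and the algorithm. Section VI gives the lower bounds and Section VII concludes.

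**Notation:** $\|\cdot\|$ is the Euclidean norm and $\mathbf e_j$ is the $j$-th unit vector. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. All sets and maps are Borel.

## II. Related Work

**Time bounds for safe exploration.** Completeness guarantees usually cover the decisions that are safe with a positive margin [2], [3]. The closest result for unknown dynamics is due to Prajapat et al. [4]. Under Lipschitz assumptions, they explore the connected set of policies with a prescribed margin in finite time, and they derive a lower bound from Gaussian process optimization. Their kernel models are more general than ours, but their time bound diverges as the tolerance vanishes. For constrained Markov decision processes, known lower bounds grow as the inverse square of a feasibility margin [5], [6]. These use a generative model, so sampling itself carries no risk.

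Ahmadi et al. [7] study safe identification from finitely many exact measurements, which is close in spirit to our benchmark. Kakade et al. [8] obtain Lipschitz-free guarantees for linearly parameterized dynamics, with Gaussian noise and no safety constraint. To our knowledge, neither a margin-free completion time for this setting nor the compounding of $1/\delta$ across phases has been established before.

**Estimation with bounded noise.** Set-membership methods converge faster than least squares when the noise has enough mass near its bounds [9], [10]. Estimators that adapt to an unknown noise law are developed in [11]–[13]. From Compton and Valiant [12] we take the idea of rejecting a candidate by comparing counts on a square-root scale. Fitting a slope by matching residuals between two groups goes back to Brown and Mood [14]. The scenario approach [15] gives distribution-free violation probabilities of order $1/m$ when the test case is distributed like the data. Theorem 1 obtains that order for closed-loop data and under extrapolation.

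## III. Problem Formulation

As in [1], the state $x_t\in\mathbb R^n$ evolves as

$$x_{i,t+1}=h_i(x_t,u_t)+\theta_i^\top\phi_i(x_t,u_t)+\epsilon_{i,t},\qquad i=1,\dots,n. \tag{1}$$

The maps $h$ and $\phi_i$ are known, and $\theta=(\theta_1,\dots,\theta_n)\in(\mathbb R^d)^n$ is unknown. We scale so that $\|\phi_i\|\le1$ and $\epsilon_t\in[-1,1]^n$. Inputs lie in $\mathcal U$, and $x_0\in\mathcal X_0\subseteq\mathcal X_{\rm free}$.

A policy is a *$\delta$-solution in time $T$* if

$$\mathbb P\big(\exists\,t\le T:\ x_t\in\mathcal X_{\rm goal}\ \text{ and }\ x_s\in\mathcal X_{\rm free}\ \ \forall s\le t\big)\ge1-\delta. \tag{2}$$

This is the joint chance constraint of [1] with a deadline. We study the least possible $T$ and do not optimize any other cost.

**Assumption 1.** The vectors $\epsilon_t$ are i.i.d. and independent of $\theta$.

Their law is unknown. It may have atoms, dependent coordinates and nonzero mean. We define its *edge mass* by

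$$\omega_i(a)=\mathbb P(|\epsilon_{i,t}|>1-a).$$

This function is nondecreasing, equals $0$ for $a\le0$, and equals $1$ for $a>1$.

Feasibility with perfect information is not enough, since the robot may have no safe way to acquire that information. We therefore compare with a learner whose measurements are exact.

A *trip* is a feedback law with values in $\mathcal U$, applied for a fixed number of steps that is at most $N$. A *$(\theta,\gamma)$-run* of a trip is any trajectory that it generates in (1) from a state in $\mathcal X_0$, with disturbances in $[-1-\gamma,1+\gamma]^n$. For $\kappa\ge1$, a list of vectors $(\phi_s)$ *$\kappa$-excites* a subspace $V$ if the vectors lie in $V$ and

$$\max_{s,s'}\ v^\top(\phi_s-\phi_{s'})\ge\|v\|/\kappa\qquad\forall v\in V. \tag{3}$$

The features must therefore vary in every direction of $V$. In particular, a constant nonzero feature is excluded.

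**Assumption 2 (Scheme of depth $D$ and margin $\gamma\in[0,1]$).** We are given a parameter set $\Theta$ and a rule of the following form. Let $V^0=\{0\}$, and let $\Pi^j$ denote orthogonal projection onto $V^j$. In phase $j=1,\dots,D+1$, the rule reads $\Pi^0\theta,\dots,\Pi^{j-1}\theta$ and selects a trip $\pi^j$. For $j\le D$ it also selects a subspace $V^j=V^j_1\times\dots\times V^j_n\supseteq V^{j-1}$. For every $\theta\in\Theta$, every $(\theta,\gamma)$-run of $\pi^j$ satisfies the following.

1. It stays in $\mathcal X_{\rm free}$.
2. If $j\le D$, it ends in $\mathcal X_0$, and its features $\phi_i$ $\kappa$-excite $V^j_i$ for each $i$.
3. If $j=D+1$, it ends in $\mathcal X_{\rm goal}$.

With exact measurements, one run of $\pi^j$ would reveal $\Pi^j\theta$. For $D=1$ and $V^1_i=\mathbb R^d$, the assumption asks for one safe exciting round trip, and for robust feasibility with perfect information. These are quantitative forms of the conditions suggested in [1].

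For $r\in(0,1]$, let $\Theta^{-r}$ be the set of $\theta$ such that $\theta'\in\Theta$ whenever $\max_i\|\theta_i'-\theta_i\|\le r$. We will require $\theta\in\Theta^{-r}$. This is not a safety margin: nearby parameters may need different trips, and no trip to the goal has to work for two of them.

## IV. Rank Estimation and Adaptation Guarantees

### A. The estimator

Fix one coordinate and drop the index $i$. The data are $y_s=\theta^\top\phi_s+\epsilon_s$, where $\phi_s$ is determined before $\epsilon_s$ is drawn. Fix a subspace $V$ with projection $\Pi$, an integer $m\ge1$, and $\kappa\ge1$.

Let $\eta=1/(8\kappa)$, and let $\mathcal N$ be a smallest $\eta$-net of the unit sphere of $V$. Let $\mathcal H$ consist of the half-spaces $\{g^\top\phi\ge b\}$ and $\{g^\top\phi\le b\}$ with $g\in\mathcal N$ and $b\in\eta\mathbb Z\cap[-2,2]$. Call $H\in\mathcal H$ *full* if $\phi_s\in H$ for at least $m$ steps.

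Take a candidate $\vartheta\in V$, a sign $\pm$ and a full $H$. Sort the values $\pm(y_s-\vartheta^\top\phi_s)$ over the first $m$ steps with $\phi_s\in H$:

$$\mathrm{res}^\pm_{H,1}\le\dots\le\mathrm{res}^\pm_{H,m}.$$

A pair of ranks $k<l$ is an *inversion* if $\mathrm{res}^\pm_{H,k}>\mathrm{res}^\pm_{H',l}$ for some sign and some full $H,H'$. Define

$$\mathrm{Inv}(\vartheta)=\max\Big(\{0\}\cup\big\{\tfrac14(\sqrt l-\sqrt k)^2-2\log l:\ (k,l)\text{ is an inversion}\big\}\Big).$$

This function takes finitely many values. Let $\hat\theta$ be a minimizer over $V$.

### B. Probabilistic adaptation guarantees

Write $\bar d=d\log(e\kappa)$.

**Theorem 1 (The error covers little edge mass).** *Let Assumption 1 hold, and let $\Delta=\hat\theta-\Pi\theta$. There is a random variable $Z\ge1$, with $\mathbb P(Z>C\bar d+z)\le e^{-z}$ for all $z\ge0$, such that the following holds. On the event that the data split into $2m$ blocks, each of which $\kappa$-excites $V$,*

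$$\omega(\lambda\|\Delta\|)\le\frac{C\kappa^2\lambda^2(Z+\log\lambda)}{m}\qquad\forall\lambda\ge1. \tag{4}$$

*On the same event,*

$$\|\Delta\|\le C\kappa\sqrt{(Z+\log m)/m} \tag{5}$$

*whenever the right side of (5) is at most $1$.*

The proof is in Appendix A. Inequality (5) is the usual square-root rate, up to a logarithm. Inequality (4) says that noise mass near the bounds forces a more accurate estimate. For uniform noise it gives an error of order $1/m$. If the noise has an atom at a bound, it gives zero error with high probability once $m$ is large.

## V. Safe Learning by Repetition and Commitment

### A. The algorithm

**Algorithm 1.** The inputs are the scheme and integers $m_1,\dots,m_D$. Set $c^0=0$.

1. For $j=1,\dots,D$:
   - Give the scheme $c^0,\dots,c^{j-1}$ in place of the exact projections, and obtain $\pi^j$ and $V^j$.
   - Run $\pi^j$ a total of $2m_j$ times.
   - From these runs, compute the estimate $\hat\theta^j_i\in V^j_i$ for each $i$, using $m=m_j$.
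   - Set $c^j=c^{j-1}+(\Pi^j-\Pi^{j-1})\hat\theta^j$.
2. Give the scheme $c^0,\dots,c^D$, and run $\pi^{D+1}$ once.

If the scheme is undefined on its inputs, the algorithm acts arbitrarily.

The algorithm never revises an estimated component. Its choices are therefore exactly those that the scheme would make for one nearby parameter, and so no continuity is needed.

### B. Probabilistic safety and completion guarantees

For a large enough absolute constant $C$, define

$$B=\Big\lceil\frac{CnND\kappa^2\bar d}{\delta}\Big\rceil,\qquad M(s)=\Big\lceil\frac{CD\kappa^2}{s^2}\Big(\bar d+\log\frac{2nD}{\delta s}\Big)\Big\rceil .$$

**Theorem 2 (Completion without a margin).** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. With $m_j=B^{D-j}\max\{B,M(r)\}$, Algorithm 1 is a $\delta$-solution for every $\theta\in\Theta^{-r}$ and every noise law, in time*

$$T\le4NB^{D-1}\max\{B,M(r)\}.$$

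*In particular, $T=O(\delta^{-D})$ as $\delta\to0$, even if $\gamma=0$. If $\gamma>0$, the choice $m_j=M(\min\{r,\gamma\})$ gives the same guarantee in time $3ND\,M(\min\{r,\gamma\})$.*

*Proof.* We first bound the failure probability for any choice of $m_j\ge M(r)$. Put $m_{D+1}=1$.

*A surrogate system.* Define $\theta^j=c^j+(I-\Pi^j)\theta$. The subspaces are nested, so $\Pi^l\theta^j=c^l$ for $l\le j$. The scheme applied to $\theta^j$ therefore selects the same trips $\pi^1,\dots,\pi^{j+1}$ as the algorithm.

Let $\Delta^l=\hat\theta^l-\Pi^l\theta$. Then $\theta^j-\theta=\sum_{l\le j}(\Pi^l-\Pi^{l-1})\Delta^l$, and the summands are orthogonal in each coordinate. Hence

$$\|\theta_i^j-\theta_i\|\le\rho^j_i:=\Big(\sum_{l\le j}\|\Delta_i^l\|^2\Big)^{1/2}. \tag{6}$$

Call phase $j$ *valid* if $\theta^{j-1}\in\Theta$ and $|\epsilon_{i,t}|\le1+\gamma-\rho_i^{j-1}$ for all $i$ and all steps $t$ of the phase. During a valid phase, the true trajectory also solves (1) with parameter $\theta^{j-1}$ and disturbances

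$$\epsilon_{i,t}-(\theta_i^{j-1}-\theta_i)^\top\phi_i(x_t,u_t)\in[-1-\gamma,1+\gamma].$$

Let $G_j$ be the event that phases $1,\dots,j$ are valid. On $G_j$, Assumption 2 and induction over the runs show that all runs so far are safe. They also show that the exploratory runs return to $\mathcal X_0$ and are exciting. Phase 1 is always valid, and $G_{D+1}$ implies success.

*The failure probability.* Apply Theorem 1 to each phase and coordinate, conditionally on the earlier phases. This gives variables $Z_i^l$, and (4)–(5) hold for $\Delta_i^l$ on $G_l$. Let

$$E_j=G_j\cap\{Z_i^l\le C\bar d+\log(2nD/\delta)\ \ \forall i,\ \forall l\le j\}.$$

With probability at least $1-\delta/2$, all the $Z_i^l$ satisfy this bound. By (5), if every $m_l\ge M(s)$ with $s\le1$, then $\|\Delta_i^l\|\le s/\sqrt D$ for $l\le j$ on $E_j$, and so $\rho_i^j\le s$. Taking $s=r$ shows that $\theta^j\in\Theta$ on $E_j$.

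Phase $j+1$ has at most $2Nm_{j+1}$ steps, and its disturbances are independent of the past. A union bound gives

$$\mathbb P(G_{D+1}^c)\le\frac\delta2+\sum_{j=1}^D\sum_{i=1}^n2Nm_{j+1}\,\mathbb E\big[\mathbf 1_{E_j}\,\omega_i(\rho_i^j-\gamma)\big]. \tag{7}$$

*With a margin.* If $m_j=M(\min\{r,\gamma\})$, then $\rho_i^j\le\gamma$ on $E_j$, and the sum in (7) vanishes.

*Without a margin.* For $l\le j$, let $\lambda_l=2^{(j-l+1)/2}$. Since $\sum_l\lambda_l^{-2}\le1$, we have $\rho_i^j\le\max_l\lambda_l\|\Delta_i^l\|$. We may assume $B\ge8$, so that $m_l\ge8^{j-l}m_j$. By (4) and $\mathbb EZ_i^l\le C\bar d$,

$$\mathbb E\big[\mathbf 1_{E_j}\omega_i(\rho_i^j)\big]\le\sum_{l\le j}\frac{C\kappa^2\,2^{j-l+1}(\bar d+j-l+1)}{8^{j-l}m_j}\le\frac{C\kappa^2\bar d}{m_j}.$$

Since $m_{j+1}/m_j\le1/B$, the sum in (7) is at most $CnND\kappa^2\bar d/B$. This is at most $\delta/2$ when the constant in $B$ is large enough.

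In both cases the duration is at most $N+2N\sum_{j\le D}m_j$, which gives the stated times. ∎

Under Assumption 3 of [1], $\theta$ lies in a product of prior ellipsoids with probability at least $1-\delta/2$. If $\Theta^{-r}$ contains that product, Theorem 2 at level $\delta/2$ gives (2) under the task distribution.

## VI. Lower Bounds

### A. A corridor of gates

Let $n=1$, $d=D$, $R=2\sqrt D$ and $W=4R+8$. For $k=0,\dots,2D$, let $I_k$ be the closed interval centered at $kW$. Its half-width is $1+\gamma$ for even $k$ and $R+2$ for odd $k$. Set

$$\mathcal X_{\rm free}=\bigcup_kI_k,\qquad\mathcal X_0=I_0,\qquad\mathcal X_{\rm goal}=I_{2D}.$$

The robot may *return*, which gives $x^+=\epsilon$. It may instead *advance* with an input $u\in[-R,R]$. For $j=1,\dots,D$, advancing gives

$$x^+=\begin{cases}(2j-1)W+\theta_j+\epsilon,&x\in I_{2j-2}\quad\text{(a probe of }\theta_j),\\ 2jW+\theta_j-u+\epsilon,&x\in I_{2j-1}\quad\text{(an attempt at gate }j).\end{cases}$$

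Elsewhere, advancing acts as returning. Here $\theta_j$ is the $j$-th entry of $\theta\in\mathbb R^D$, and $\theta$ is uniform on $[-1,1]^D$. An attempt crashes, meaning that it leaves $\mathcal X_{\rm free}$, exactly when $|\theta_j-u+\epsilon|>1+\gamma$.

With symmetric noise, the corridor satisfies the three assumptions of [1]. Returning makes $\mathcal X_0$ robustly invariant. The features $\mathbf e_j$ and $0$ represent the dynamics exactly. A prior with mean zero and a suitable precision $\lambda_0I$ has the ball of radius $\sqrt D$ as its calibration ellipsoid.

The corridor also satisfies Assumption 2 with $\Theta=[-R,R]^D$, $N=2D$ and $\kappa=\sqrt D$. Trip $\pi^j$ crosses each gate $l<j$ with $u=\theta_l$. If $j\le D$, it then probes $\theta_j$ and returns. Its features $0,\mathbf e_1,\dots,\mathbf e_j$ excite their span. Theorem 2 thus applies with $r=1$.

SEELS can attempt gate 1 only when its confidence interval for $\theta_1$ has half-width at most $\gamma$. Its scaling factor is at least the subgaussian parameter $\sigma$, so this half-width is at least $\sigma/\sqrt{\lambda_0+t}$ at time $t$. It therefore needs $t\ge\sigma^2\gamma^{-2}-\lambda_0$, and it never attempts the gate when $\gamma=0$.

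The policies below may be randomized, and may know the prior and the noise law. We stop each run at a crash, at the goal, or at time $T$. Let $A_j$ be the number of attempts at gate $j$. Let $S_j$ be the number of observations of $\theta_j$, from probes and attempts together.

Every probe of $\theta_{j+1}$ directly follows an attempt at gate $j$. Every attempt at gate $j+1$ directly follows such a probe. Setting $S_{D+1}=2$, every successful run therefore satisfies

$$2\le S_j\le T,\qquad S_{j+1}\le2A_j,\qquad j=1,\dots,D. \tag{8}$$

We write the $k$-th observation of $\theta_j$ as $\theta_j+\epsilon_{j,k}$, where the independent variables $\epsilon_{j,k}$ are drawn in advance.

### B. The cost multiplies across phases

**Theorem 3.** *Let $\gamma=0$, let the noise be i.i.d. uniform on $[-1,1]$, and let $\delta\le1/4$. Every $\delta$-solution on the corridor has*

$$T\ge\frac14\Big(\frac{cD}{\delta}\Big)^D,\qquad c=\frac1{24000}.$$

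*Proof.* The posterior of $\theta$ is always uniform on a box. Let $w_j(k)$ be the length of its $j$-th side after $k$ observations of $\theta_j$. The functions $w_j$ are nonincreasing and independent. Moreover,

$$w_j(k)\ge\min\{1-\theta_j,\ 1+\epsilon_{j,1},\dots,1+\epsilon_{j,k}\}.$$

These $k+1$ variables are uniform on $[0,2]$. Hence $\mathbb P(w_j(k)\le s)\le(k+1)s/2$.

*Risk of an attempt.* Given $\theta$, an attempt crashes with probability $\min\{|\theta_j-u|/2,1\}$. If $\theta_j$ is uniform on an interval of length $w\le2$, this averages to at least $w/8$ for every $u$. Summing over all attempts gives

$$\mathbb E\sum_jA_jw_j(S_j)\le8\delta.$$

By Markov's inequality and (8), with probability at least $1/2$ the run succeeds and

$$\sum_{j=1}^DS_{j+1}\,w_j(S_j)\le64\delta. \tag{9}$$

*Adaptive sample sizes.* Define $\xi_j(k)=2^kw_j(2^{k+1}-1)$. Then $\mathbb P(\xi_j(k)\le s)\le s$, so $\mathbb Ee^{-t\xi_j(k)}\le\min\{1,1/t\}$ for $t>0$. With $k_j=\lfloor\log_2S_j\rfloor$ and $b_j=k_j-k_{j+1}$, inequality (9) implies

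$$\sum_j2^{-b_j}\xi_j(k_j)\le64\delta. \tag{10}$$

Let $\mu=D/(64\delta)$. For a fixed deterministic sequence $(k_j)$, the Chernoff bound shows that (10) has probability at most $e^D\prod_j\min\{1,2^{b_j}/\mu\}$.

Since $k_{D+1}=1$, the sequence is determined by $(b_j)\in\mathbb Z^D$. Only sequences with $2^{\sum_jb_j}\le T$ can occur. We multiply each probability by $\sqrt T\,2^{-\sum_jb_j/2}\ge1$ and sum over all $(b_j)$:

$$\frac12\le e^D\sqrt T\Big(\sum_{b\in\mathbb Z}2^{-b/2}\min\{1,2^b/\mu\}\Big)^D\le\sqrt T\Big(\frac{7e}{\sqrt\mu}\Big)^D.$$

The last step sums two geometric series with ratio $2^{-1/2}$ and leading terms at most $\mu^{-1/2}$. The claim follows from $64\cdot49e^2<24000$. ∎

The exponent in Theorem 2 is therefore exact. For fixed $\delta$ and large $d$, the required time is at least $d^{\Omega(d)}$, although exact measurements would complete this task in $O(d^2)$ steps.

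### C. Dependence on the margin and the noise law

For $\alpha\ge1$, let $P_\alpha$ have density $\frac\alpha2(1-|x|)^{\alpha-1}$ on $[-1,1]$. Its edge mass is $a^\alpha$ for $a\in[0,1]$. Define

$$\nu=\min\{\alpha,2\},\quad q=\nu/\alpha,\quad\tau=q+q^2+\dots+q^D,\quad T^\star=\min\{\gamma^{-\nu},\delta^{-\tau}\}.$$

**Theorem 4.** *Let Assumption 1 hold, with each noise coordinate distributed as $P_\alpha$. Let $\gamma\in[0,1]$ and $\delta\le1/4$.*

*(a) Under Assumption 2, Algorithm 1 with suitable $m_j$ is a $\delta$-solution for every $\theta\in\Theta^{-r}$ in time $KT^\star\log^D(e/\delta)$. Here $K$ depends only on $n,d,N,D,\kappa,r,\alpha$.*

*(b) Every $\delta$-solution on the corridor has $T\log^D(2T)\ge c_{\alpha,D}\,T^\star$, where $c_{\alpha,D}>0$.*

The proof is in Appendix B. For $\alpha=2$, the rate is $\min\{\gamma^{-2},\delta^{-D}\}$. So the better of the two bounds in Theorem 2 is optimal up to logarithms. For $\alpha>2$ the behavior changes: $\tau<2/(\alpha-2)$ at every depth.

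Finally, [1] does not require identically distributed disturbances. In that generality a margin is indispensable.

**Proposition 1.** *Take the corridor with $D=1$. Let the disturbance be a fresh random sign on attempts, and a fresh draw from $P_3$ otherwise. These disturbances are bounded martingale differences. For $\delta\le1/8$, every $\delta$-solution has $T\ge c\gamma^{-2}$, and none exists with finite $T$ if $\gamma=0$.*

The proof is in Appendix C.

## VII. Conclusion

Under Assumptions 1 and 2, a task can be completed under a joint chance constraint even when no plan can be certified over a confidence set. The worst-case price is one factor of $1/\delta$ per exploration phase. To take many measurements beyond a passage, the robot must first make each crossing correspondingly safer.

*Future work.* Our estimator uses a net of size exponential in $d$, and we take the scheme as given. An efficient estimator and a method for finding the scheme are both open. We also do not know the optimal dependence on $d$ and $\kappa$ within a phase, or how far the excitation condition can be weakened.

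## Appendix

### A. Proof of Theorem 1

*Step 1: order statistics.* Enlarging the probability space, write $\epsilon_s=Q(U_s)$. Here $Q$ is the quantile function, with $Q(0)=-1$, and $U_s$ is uniform and independent of the past. Then $-\epsilon_s$ is a nondecreasing function of $1-U_s$.

For $H\in\mathcal H$, take the $U_s$ at the first $m$ steps with $\phi_s\in H$. If there are fewer such steps, append independent uniforms. Since $\phi_s$ is determined before $U_s$, these $m$ variables are i.i.d. uniform. Let $U^+_{H,k}$ be their order statistics, and let $U^-_{H,k}$ be those of their reflections $1-U_s$.

For a binomial variable with mean $\mu$, the Chernoff bound on the tail beyond $k$, on either side, is

$$\exp\big(-k\log(k/\mu)+k-\mu\big)\le\exp\big(-(\sqrt k-\sqrt\mu)^2\big).$$

It follows that $\mathbb P\big(|\sqrt{mU^\pm_{H,k}}-\sqrt k|>\sqrt z\big)\le2e^{-z}$. Let $Z_0\ge1$ be the smallest number such that

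$$\Big|\sqrt{mU^\pm_{H,k}}-\sqrt k\Big|\le\sqrt{Z_0+2\log k}\qquad\text{for all }H,\ k\text{ and both signs}. \tag{11}$$

We have $|\mathcal H|\le66\kappa(17\kappa)^d$. A union bound gives $\mathbb P(Z_0>z)\le7|\mathcal H|e^{-z}$. So $Z=Z_0+\log\kappa$ has the stated tail.

From now on we work on the excitation event. All features lie in $V$, so the residuals of $\Pi\theta$ are the disturbances. An inversion for $\Pi\theta$ forces $U^\pm_{H,k}>U^\pm_{H',l}$. By (11), it then forces $\sqrt l-\sqrt k\le2\sqrt{Z_0+2\log l}$. Hence

$$\mathrm{Inv}(\hat\theta)\le\mathrm{Inv}(\Pi\theta)\le Z_0. \tag{12}$$

*Step 2: two separated groups.* Assume $\Delta\ne0$, since otherwise there is nothing to prove. Choose $g\in\mathcal N$ within $\eta$ of $\Delta/\|\Delta\|$. Let $b^+$ and $b^-$ be the $m$-th largest and $m$-th smallest values of $g^\top\phi_s$.

At most $2m-2$ values lie above $b^+$ or below $b^-$. So one of the $2m$ blocks contains none of them, and (3) gives $b^+-b^-\ge1/\kappa$.

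Round $b^+$ down and $b^-$ up to $\eta\mathbb Z$. This gives a full upper half-space $H^+$ and a full lower half-space $H^-$. For data features $\phi\in H^+$ and $\phi'\in H^-$,

$$\Delta^\top(\phi-\phi')\ge\|\Delta\|\,(1/\kappa-4\eta)=\frac{\|\Delta\|}{2\kappa}. \tag{13}$$

*Step 3: quantile gaps.* Let $L=\lceil2\kappa\lambda\rceil$. Let $w$ be the least positive integer with $w^2\ge Z_0+4\log(5Lw)$. Then $w^2\le C(Z+\log\lambda)$. Put $p=(5Lw)^2/m$. For (4) it suffices to prove $\omega(\lambda\|\Delta\|)\le2p$, so we may assume $p<1$.

For $j=0,\dots,L-1$, take $k=(5j+1)^2w^2$ and $l=(5j+4)^2w^2<m$. Then

$$\tfrac14(\sqrt l-\sqrt k)^2-2\log l\ge\tfrac94w^2-4\log(5Lw)>Z_0.$$

By (12), the pair $(k,l)$ is not an inversion for $\hat\theta$. Thus $\mathrm{res}^+_{H^-,k}\le\mathrm{res}^+_{H^+,l}$. The residuals are $\epsilon_s-\Delta^\top\phi_s$, so (13) and then (11) give

$$\frac{\|\Delta\|}{2\kappa}\le Q(U^+_{H^+,l})-Q(U^+_{H^-,k})\le Q\Big(\frac{25(j+1)^2w^2}{m}\Big)-Q\Big(\frac{25j^2w^2}{m}\Big).$$

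Summing over $j$ yields $\lambda\|\Delta\|\le Q(p)+1$. The noise law therefore has mass at most $p$ strictly below $-1+\lambda\|\Delta\|$.

The same argument with the negative sign, and with $H^+$ and $H^-$ exchanged, bounds the mass strictly above $1-\lambda\|\Delta\|$ by $p$. This proves (4).

*Step 4: the norm bound.* Let $\chi=C\kappa^2(Z+\log m)/m$, with the constant $C\ge1$ from (4). If $\chi\le1/4$, take $\lambda=1/(2\sqrt\chi)\in[1,m]$. Then (4) gives $\omega(\lambda\|\Delta\|)\le1/4$. Since $\omega(a)=1$ for $a>1$, we obtain $\|\Delta\|\le2\sqrt\chi$. This is (5). ∎

### B. Proof of Theorem 4

*Part (a).* Let $\ell=\log(e/\delta)$, and let $K$ denote constants with the permitted dependence. Suppose $m_1\ge\dots\ge m_D\ge M(r)$. Use (4) with $\lambda=1$ if $\alpha\le2$, and use (5) otherwise. On $E_j$, this gives

$$\rho_i^j\le K\big((\ell+\log m_j)/m_j\big)^{1/\nu}. \tag{14}$$

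Let $K_1$ be a large constant.

If $\gamma^{-\nu}\le\delta^{-\tau}$, take every $m_j=\lceil K_1\ell\gamma^{-\nu}\rceil$. Then $\log m_j\le K\ell\log K_1$. So (14) gives $\rho_i^j\le\gamma$, and the sum in (7) vanishes.

Otherwise, set $m_{D+1}=1$ and $m_j=\lceil K_1\ell\,(m_{j+1}/\delta)^q\rceil$. The recursion is monotone, so $m_j\ge m_{j+1}$. Also $M(r)\le m_j\le(2K_1\ell)^D\delta^{-\tau}$ for $j\le D$, so again $\log m_j\le K\ell\log K_1$. By (14), on $E_j$,

$$m_{j+1}\,\omega_i(\rho_i^j)\le Km_{j+1}\Big(\frac{\ell\log K_1}{m_j}\Big)^{1/q}\le K\delta\Big(\frac{\log K_1}{K_1}\Big)^{1/q}.$$

For large $K_1$, the right side of (7) is at most $\delta$. In both cases the time is at most $3NDm_1$.

*Part (b).* We use Le Cam's two-point method. Let $f$ be the density of $P_\alpha$, and let

$$\mathrm{hel}^2(a)=\int\big(\sqrt{f(x)}-\sqrt{f(x-a)}\big)^2dx,\qquad0<a\le1/4.$$

The region $|x|>1-2a$ contributes at most $(2a)^\alpha+(3a)^\alpha$. On the rest, we apply the Cauchy–Schwarz inequality to the derivative of $\sqrt f$. Together these give

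$$\mathrm{hel}^2(a)\le C_\alpha\Big(a^\alpha+a^2\int_a^1z^{\alpha-3}dz\Big)\le C'_\alpha\,a^\nu\log(1/a). \tag{15}$$

Shifting at most $s$ independent observations by $a$ changes their law by at most $\sqrt s\,\mathrm{hel}(a)$ in total variation.

Fix a gate $j$, a number $s\ge1$, an integer $m\ge1$, and $a>0$ with $\gamma\le a\le1/16$. Let $F_k$ be the event that a $k$-th attempt at gate $j$ is made after at most $s$ observations of $\theta_j$. Let $u_k$ be the input of that attempt. Both $F_k$ and $u_k\mathbf 1_{F_k}$ depend on $\theta_j$ only through its first $\lfloor s\rfloor$ observations.

Put $\theta'=\theta+4a\mathbf e_j$. Every input is at distance at least $2a$ from $\theta_j$ or from $\theta'_j$. So, for $k\le m$,

$$\mathbb P_\theta(F_k,\,|u_k-\theta_j|\ge2a)+\mathbb P_{\theta'}(F_k,\,|u_k-\theta_j'|\ge2a)\ge\mathbb P_\theta(F_m)-\sqrt s\,\mathrm{hel}(4a).$$

An attempt with error at least $2a$ crashes with probability at least $a^\alpha/2$. Crashes at different attempts are disjoint events. Sum over $k\le m$ and integrate over $\{\theta_j\le1-4a\}$, which has prior mass $1-2a$. The result is

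$$\mathbb P(F_m)\le\frac{4\delta}{ma^\alpha}+2a+\sqrt s\,\mathrm{hel}(4a). \tag{16}$$

Now let $\ell=\log(2T)$ and $a(s)=c_0(s\ell)^{-1/\nu}$. By (15), we can choose $c_0=c_0(\alpha,D)\le1/16$ so that the last two terms of (16) sum to at most $1/(4D)$ for all $s\in[1,T]$.

If $a(T)<\gamma$, then $T\ell\ge(c_0/\gamma)^\nu$, and we are done. Otherwise $a(s)\ge\gamma$ for all $s\in[1,T]$. Apply (16) with $m=\lceil16D\delta\,a(s)^{-\alpha}\rceil$. Outside an event of probability $1/(2D)$,

$$S_j\le s\quad\Longrightarrow\quad2A_j\le K\delta(s\ell)^{1/q},\qquad K=32Dc_0^{-\alpha}.$$

For $s<1$ the implication is trivial.

Set $s_1=T$ and $s_{j+1}=\min\{T,K\delta(s_j\ell)^{1/q}\}$. By (8) and a union bound, with probability at least $1/4$ the run succeeds and $S_j\le s_j$ for all $j\le D+1$. In particular, $s_{D+1}\ge2$. Iterating $s_j\ge\ell^{-1}(s_{j+1}/(K\delta))^q$ gives $T\ge\ell^{-D}(K\delta)^{-\tau}$. ∎

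### C. Proof of Proposition 1

There is at most one attempt. Call it *accurate* if $|u-\theta|\le\gamma$. An inaccurate attempt crashes with probability at least $1/2$. A $\delta$-solution therefore makes an accurate attempt with probability at least $1-2\delta\ge3/4$.

The claim is trivial for $\gamma\ge1/8$, so take $a\in(2\gamma,1/4]$. No input is accurate for both $\theta$ and $\theta+a$. The input depends on $\theta$ through at most $T$ probes. For $\alpha=3$, the first inequality in (15) gives $\mathrm{hel}(a)\le Ca$. Hence

$$\mathbb P_\theta(\text{accurate})+\mathbb P_{\theta+a}(\text{accurate})\le1+Ca\sqrt T.$$

Integrating over $\theta\le1-a$ gives $3/2-a\le1+Ca\sqrt T$, and so $Ca\sqrt T\ge1/4$. Letting $a\downarrow2\gamma$ proves both statements. ∎
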